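# Computational limits of fitting and clustering with geometric skew normal distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric skew normal (GSN) distribution, the law of a sum of a geometric number of Gaussian vectors, has been proposed as an identifiable and tractable kernel for clustering. Under the standard learning with errors assumption, it is shown that fitting even one such kernel can be computationally infeasible when the geometric parameter $p$ is small. In dimension $d$, with $1/p$ a large fixed power of $d$, the density is determined to any fixed accuracy by $O(d^2\log d)$ observations. Polynomial-time methods need more than $d^{-5}/p$ observations, and an explicit algorithm succeeds with $O(d^2p^{-1}\log d)$. Below the lower bound, there are pairs of almost disjoint GSN clusters that no polynomial-time method separates, or tells from a single cluster, better than chance. The threshold for fitting one component is also located, up to fixed powers of $d$, for other smooth count distributions with polynomially bounded mean $\lambda$. It is $\lambda$ for Poisson counts and $\lambda^{2r/(r+1)}$ for negative binomial counts of integer shape $r$. If $p$ may be exponentially small, the three-parameter univariate GSN is already hard to fit, at every polynomial sample size.

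**Keywords:** Model-based clustering; Random sums; Statistical–computational gap; Learning with errors; Markov chain Monte Carlo.

## 1 Introduction

Model-based clustering needs component distributions that are flexible enough to describe real groups and simple enough to be estimated. Modelling each cluster by a Gaussian mixture gives flexibility at the expense of identifiability (Malsiner-Walli et al., 2017). For infinite location–scale Gaussian mixtures, even the underlying mixing measure need not be unique (Le et al., 2026; Nguyen and Nguyen, 2026).

Redivo, Nguyen and Gupta (2020) addressed this difficulty with the GSN distribution of Kundu (2014, 2017). It can be skewed and multimodal, yet has only one parameter more than a Gaussian. They proved that finite mixtures of univariate GSN distributions are identifiable, and fitted the multivariate model by Markov chain Monte Carlo (MCMC). They credited identifiability for the stability of their sampler. They also left open whether the method would work in high dimension, and whether other count distributions would give tractable models.

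For Gaussian kernels the corresponding question has a positive answer. Mixtures with a fixed number of components can be learned in polynomial time, without separation conditions (Kalai et al., 2010; Moitra and Valiant, 2010). Hardness is known when the number of components grows (Diakonikolas et al., 2017; Bruna et al., 2021; Gupte et al., 2022). The hard examples consist of thin parallel layers, weighted so that the mixture imitates a standard Gaussian. A GSN distribution can also consist of thin layers, but it imitates no Gaussian. Given $p$, its parameters are explicit functions of its first two moments.

Here we show that a single GSN component can nevertheless be hard to fit, and we find where the hardness ends. The sample size needed in principle is logarithmic in $1/p$. Assuming that learning with errors (LWE) is hard, and with $1/p$ a large power of $d$, the sample size needed in polynomial time is $1/p$, up to fixed powers of $d$. The lower bound applies to every algorithm, including EM and MCMC. It also covers clustering and the choice of the number of clusters. Both bounds come from one formula, valid for a general class of smooth count distributions.

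Several ideas are borrowed. The link between layered mixtures and lattice problems is due to Bruna et al. (2021), and the Gaussian lifting of LWE samples follows Gupte et al. (2022). Our univariate result is closest to the hardness of periodic distributions (Regev, 2004) and of approximate common divisors (Cheon and Stehlé, 2015). It uses the digit-packing idea of Brakerski et al. (2013). Guessing side information and then selecting a density follows Devroye and Lugosi (2001) and Ashtiani et al. (2020). The new elements are the reduction to random sums with a prescribed count distribution, and an algorithm that matches it.

Section 2 introduces the models. Section 3 gives the estimation results, and Section 4 the lower bounds. Section 5 evaluates the threshold for standard count distributions, and Section 6 discusses its scope. The theorems are proved in the Appendix.

## 2 The GSN distribution and other Gaussian random sums

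Let $N$ have distribution $\pi=(\pi_n)_{n\ge1}$ and mean $\lambda$, and put $\pi_0=0$. The sum of $N$ independent $\mathrm{MVN}_d(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite, has the law of
$$X=N\mu+\sqrt N\,\Sigma^{1/2}Z, \tag{1}$$
where $Z\sim\mathrm{MVN}_d(0,I)$ is independent of $N$. We denote this law by $\mathrm{RS}_d(\pi,\mu,\Sigma)$. The GSN is the case $\pi_n=p(1-p)^{n-1}$. Roozegar and Nadarajah (2017) consider more general power series counts.

Throughout, $0<\operatorname{Var}N\le\lambda^2$ and $EN^3<\infty$. We measure the dispersion and the roughness of $\pi$ by
$$\kappa=\frac{E[N(N-\lambda)^2]}{\lambda^2},\qquad J=E\frac1N+\sum_{n\ge1}n\left(\sqrt{\pi_n}-\sqrt{\pi_{n-1}}\right)^2 .$$
The threshold sample size is
$$K=n_*\kappa,\qquad\text{where}\quad n_*=\max\{n\ge1:\ n\kappa\,P(N<n)\le1\}. \tag{2}$$
The definition of $n_*$ gives
$$P(N<n_*)\le \frac1K,\qquad P(N\le n_*)\ge\frac1{2K}. \tag{3}$$

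Formula (2) has a simple interpretation. When $\mu^T\Sigma^{-1}\mu$ is large, the data lie near parallel hyperplanes, one for each value of $N$. Ignoring factors of $d$, least squares on $m$ observations resolves the layers with $N$ up to about $m/\kappa$. This becomes useful once the sample contains points from those layers, which happens when $m$ is about $K$.

## 3 Model-fitting and parameter estimation

The sample size is $m$, and accuracy is measured by the $L^1$ distance between densities. We first allow unlimited computation.

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. Consider a mixture of $k$ distributions of the form (1) that either share a known count distribution of mean $\lambda$, or are GSN with unknown parameters $p_j\ge1/\lambda$. From $O(d^2\log(2d\lambda))$ observations, its density can be estimated to within $\varepsilon$ with probability at least $9/10$.*

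Our polynomial-time algorithm fits a single component. It guesses only two integers, $S=\sum_iN_i$ and $S'=\sum_iN_i^2$. Put $M=\sum_iX_iX_i^T$, and carry out the following steps for all integers $m\le S\le2m\lambda$ and $1\le S'\le S^2$.

1. Set $\hat\mu=S^{-1}\sum_iX_i$ and $\hat\Sigma_1=(M-S'\hat\mu\hat\mu^T)/S$.
2. Let $\hat w$ minimise $w^TMw$ subject to $w^T\hat\mu=1$. Let $\hat N_i$ be the integer nearest to $\hat w^TX_i$.
3. Let $\hat\Sigma_2$ be the average of $(X_i-\hat N_i\hat\mu)(X_i-\hat N_i\hat\mu)^T/\hat N_i$ over those $i$ with $1\le\hat N_i\le n_*$.
4. Keep $(\hat\mu,\hat\Sigma_1)$ and $(\hat\mu,\hat\Sigma_2)$ as candidates, discarding any whose matrix is undefined or not positive definite.

Finally, select one candidate by minimum distance, using fresh observations.

**Theorem 2.** *Let $\pi$ be known and $\varepsilon\in(0,1)$. For every $\mu$ and $\Sigma$, this algorithm estimates the density of $\mathrm{RS}_d(\pi,\mu,\Sigma)$ to within $\varepsilon$, with probability at least $9/10$, from*
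$$m=O\!\left(\varepsilon^{-2}d^2K\log(4d\lambda K/\varepsilon)\right)$$
*observations. The number of arithmetic operations is polynomial in $m$ and $\lambda$. For a GSN with unknown $p\ge p_0$, the same holds on using $\lambda=1/p_0$, $K=3/p_0$ and $n_*=1$, and giving each candidate the parameter $\hat p=m/S$.*

## 4 Clustering using the GSN: lower bounds

### 4.1 The hardness assumption

Let $\ell$ be a size parameter, $q$ a prime, and $\chi$ the law of a $\mathrm{Normal}(0,\ell)$ variable rounded to the nearest integer. A *secret* is a vector $s\in\mathbb Z^\ell$ with independent entries from $\chi$. Let $\mathcal L_s$ be the law of
$$(A,B)=(A,\ \langle A,s\rangle+e \bmod q),$$
where $A$ is uniform on $\mathbb Z_q^\ell$ and $e\sim\chi$ is independent of $A$.

**Assumption 1 (LWE).** Fix any integer $c\ge3$, and let $q$ be the least prime above $\ell^c$. A randomised polynomial-time algorithm receives independent draws, either all from $\mathcal L_s$ for one random secret, or all from the uniform law on $\mathbb Z_q^{\ell+1}$. Then its acceptance probabilities in the two cases differ by $o(1)$.

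If this assumption fails, quantum polynomial-time algorithms approximate the lattice problems GapSVP and SIVP within polynomial factors, in the worst case, for infinitely many dimensions. This follows from Regev (2009, Theorem 1.1 and Section 4) and Applebaum et al. (2009, Lemma 2).

In the lower bounds, sample sizes are efficiently computable, and algorithms receive data to polynomially many bits. As in Bruna et al. (2021), we describe reductions using exact real numbers, since the variables involved can be generated to any polynomial precision.

A *density estimate* is a nonnegative function that can be evaluated in polynomial time. An estimate of GSN parameters supplies one, within $0.01$ in $L^1$ of the fitted density. Indeed, the series for the density can be truncated after $O(1/\hat p)$ terms. Its terms are proportional to $n^{-d/2}e^{-a/n-bn}$ with $a,b\ge0$, and so are unimodal in $n$. Grouping them into geometrically growing blocks on each side of the mode, as in Birgé (1987), gives any fixed relative accuracy from $O(\log(2/\hat p))$ terms.

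### 4.2 Classification, clustering and model selection

**Definition 1.** Let $(P_s)$ be a family of distributions indexed by secrets, let $s,s'$ be independent secrets, and let $m=m(\ell)\to\infty$. The family is *opaque at sample size $m$* if $\|P_s-P_{s'}\|_1\to2$ in probability, and the following hold for every polynomial-time algorithm.

- **(a) Classification.** Given $m$ observations from each of $P_s$ and $P_{s'}$, it labels a new observation from $\frac12P_s+\frac12P_{s'}$ correctly with probability $\frac12+o(1)$.
- **(b) Clustering.** Given $m$ unlabelled observations from this mixture, its division into two groups has expected accuracy $\frac12+o(1)$, after the best relabelling.
- **(c) Model selection.** Given $m$ observations from either $P_s$ or the mixture, with equal probabilities, it decides which with success probability $\frac12+o(1)$.
- **(d) Density estimation.** Given $m$ observations from $P_s$, it achieves $L^1$ error at most $1/5$ with probability less than $9/10$, for all large $\ell$.

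The first condition says that the Bayes classifier has vanishing error, so none of these failures is caused by overlapping clusters.

**Theorem 3.** *Suppose that Assumption 1 holds. For each $d=\ell+1$, let $\pi$ be a count distribution with $\lambda\le d^{O(1)}$ and $\kappa J=o(d)$. Suppose that $\pi$ can be sampled, and $\lambda$ and $n_*$ computed, in polynomial time. If $m\to\infty$ and*
$$m\le K/d^5,$$
*then some family $P_s=\mathrm{RS}_d(\pi,\mu,\Sigma_s)$ is opaque at sample size $m$. Here $\pi$ and $\mu=(1,0,\dots,0)^T$ are known, and the eigenvalues of $\Sigma_s$ lie between $d^{-O(1)}$ and $d^{O(1)}$.*

High dimension is unnecessary if $p$ is allowed to be exponentially small.

**Theorem 4.** *(i) Suppose that Assumption 1 holds, and let $m\to\infty$ be polynomially bounded in $\ell$. Then some family of univariate distributions $\mathrm{GSN}(\mu_s,\sigma^2,p)$, with $\mu_s\in[\frac12,2]$ and known $p,\sigma^2\in[2^{-\ell^2},1]$, is opaque at sample size $m$.*

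*(ii) Unconditionally, an estimator with $L^1$ error at most $1/5$, with probability at least $9/10$, for every univariate GSN with $p\ge p_0$, needs $\Omega(\log(1/p_0)/\log\log(1/p_0))$ observations as $p_0\to0$.*

Part (ii) shows that the logarithm in Theorem 1 is nearly necessary. For the families in Theorems 3 and 4(i), exhaustive search recovers both components of the mixture from $O(\ell\log\ell)$ unlabelled observations, with probability at least $0.99-o(1)$ (Lemma 3).

### 4.3 Posterior sampling

Redivo et al. (2020) use the conjugate prior
$$p\sim\mathrm{Beta}(1,1),\qquad\Sigma\sim\text{Inverse-Wishart}(d+1,I),\qquad\mu\mid\Sigma\sim\mathrm{MVN}_d(0,\Sigma/k_0). \tag{4}$$
When the prior on $\mu$ is sufficiently diffuse, the posterior can be accurate and yet impossible to sample efficiently.

**Theorem 5.** *Suppose that Assumption 1 holds. Fix an integer $C\ge12$, let $d^7\le m\le d^{C-5}$, and use the prior (4) with $k_0=d^{-C-3}$. There is a family $(P_s)$ of $d$-dimensional GSN distributions with $p=d^{-C}$ such that, for a random secret and $m$ observations from $P_s$:*

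*(i) the posterior probability that the fitted density is within $1/10$ of the truth in $L^1$ tends to one in probability;*

*(ii) for every polynomial-time sampler, the expected total variation distance between its output law and the posterior exceeds $1/20$ for all large $d$.*

In particular, no Markov chain with polynomial-time initialisation and updates reaches this accuracy in polynomially many iterations.

## 5 Illustrative count distributions

**Geometric and negative binomial counts.** Let $N$ be a sum of $r$ independent geometric variables, with $r\ge1$ fixed and $p\to0$. Then $\lambda=r/p$ and $\kappa\asymp1/p$. For $r<n\le1/p$,
$$P(N<n)=P(\mathrm{Binomial}(n-1,p)\ge r)\asymp(np)^r .$$
Hence $n_*\asymp p^{-(r-1)/(r+1)}$ and $K\asymp p^{-2r/(r+1)}$. In the geometric case $\kappa=(1-p)(3-p)/p$, so for $p\le1/2$ we have $n_*=1$ and $1/p\le K\le3/p$.

To bound $J$, note that on the support of $\pi$,
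$$\left(\sqrt{\pi_n}-\sqrt{\pi_{n-1}}\right)^2\le\pi_n(1-\pi_{n-1}/\pi_n)^2 .$$
Here $\pi_{n-1}/\pi_n=1+O(p+1/n)$, which gives $J=O(p^2\lambda+EN^{-1})=O(p\log(1/p))$.

**Poisson counts.** Let $N-1$ be Poisson with mean $\lambda-1\to\infty$. Then $\kappa\asymp1$, and the Poisson tail bound gives $n_*\asymp\lambda$. Since $\pi_{n-1}/\pi_n=(n-1)/(\lambda-1)$, the same inequality gives $J=O(1)$.

In each case $\kappa J=O(\log\lambda)$, so Theorems 1–3 give the following.

**Corollary 1.** *Suppose that Assumption 1 holds, and let $\lambda=d^C$ for a fixed integer $C\ge6$. For each count distribution in Table 1, consider estimating the density of one component to within $1/5$, with probability $9/10$. With unlimited computation, $O(d^2\log d)$ observations suffice. In polynomial time, $K/d^5$ observations do not suffice, while $O(Kd^2\log d)$ do.*

| Count distribution | Order of $K$ |
|---|---|
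| Geometric (GSN) | $\lambda=1/p$ |
| Negative binomial, integer shape $r$ | $\lambda^{2r/(r+1)}$ |
| Shifted Poisson | $\lambda$ |

Table 1: The threshold (2) in terms of the mean count.

## 6 Summary and discussion

Under the LWE assumption, identifiability and a small parameter count do not make a cluster kernel tractable. For the families in Table 1, the statistical cost of the latent count is at most logarithmic in its mean. Its cost to an efficient algorithm is a power of the mean, with an exponent determined by the dispersion and the lower tail of the count.

These results have limits. The hard examples have many sharply separated modes. They do not conflict with the data analyses of Redivo et al. (2020), whose reported credible intervals for $p$ lie above $0.79$. Theorem 5 lets $k_0$ decrease with $d$, so it does not cover their default value $10^{-3}$, although Theorem 3 applies to procedures based on any prior. The matching algorithm treats one component, and hence labelled data, whereas for unsupervised clustering we prove only the computational lower bound. The exact power of $d$ in the threshold also remains open.

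## Appendix

We write TV for total variation distance, KL for Kullback–Leibler divergence, and $\{x\}$ for the fractional part of $x$. The estimators in Section 3 are equivariant under invertible linear maps, so in A.1–A.3 we may take the component under study to have $\Sigma=I$.

### A.1 Two preliminary lemmas

Let $X_i=N_i\mu+\sqrt{N_i}Z_i$ for $i\le m$. Put $S=\sum_iN_i$, $\hat\mu=S^{-1}\sum_iX_i$ and $R_i=X_i-N_i\hat\mu$. By Chebyshev's inequality, $m\lambda/2\le S\le2m\lambda$ with probability at least $1-4/m$.

**Lemma 1.** *(i) Let $f,f'$ be the densities of $\mathrm{RS}_d(\pi,\mu,I)$ and $\mathrm{RS}_d(\pi,\mu',\Sigma')$. If $\|\Sigma'-I\|_F\le1/2$, then*
$$\|f'-f\|_1^2\le2\,\mathrm{KL}(f'\|f)\le\lambda|\mu'-\mu|^2+\|\Sigma'-I\|_F^2 .$$

*(ii) Condition on the counts. Then $E|\hat\mu-\mu|^2=d/S$, and each $R_i/\sqrt{N_i}$ is centred normal with covariance at most $I$. If $c_i\ge0$ sum to one and depend only on the counts, then*
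$$E\Big\|\sum_i\frac{c_i}{N_i}R_iR_i^T-I\Big\|_F^2\le3d^2\sum_ic_i^2 .$$

*(iii) For geometric counts, the geometric laws with parameters $\hat p=m/S$ and $p$ are at $L^1$ distance $O_P(m^{-1/2})$, uniformly in $p$.*

*Proof.* (i) The first inequality is Pinsker's. For the second, bound KL by its value for the pair $(N,X)$. Then use the Gaussian formula and $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

(ii) We have $\hat\mu-\mu=S^{-1}\sum_i\sqrt{N_i}Z_i$, which gives the first claim. Let $\mathbf Z$ have rows $Z_i^T$, put $v_i=\sqrt{N_i/S}$, and let $\Pi=I-vv^T$, an orthogonal projection. The rows of $\Pi\mathbf Z$ are $R_i^T/\sqrt{N_i}$, which gives the second claim.

With $D=\operatorname{diag}(c_i)$, the weighted sum is $\mathbf Z^T\Pi D\Pi\mathbf Z$. Its mean is $(1-\sum_ic_iv_i^2)I$, so its squared bias is at most $d\sum_ic_i^2$. The variances of its entries sum to $d(d+1)\|\Pi D\Pi\|_F^2\le d(d+1)\sum_ic_i^2$.

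(iii) The divergence is $\hat p^{-1}$ times the corresponding Bernoulli divergence. It is therefore at most
$$\frac{(\hat p-p)^2}{\hat p\,p(1-p)}=\frac{\hat p\,p}{1-p}\Big(\frac Sm-\frac1p\Big)^2 .$$
Now use $\operatorname{Var}N=(1-p)/p^2$, the event $\hat p\le2p$, and Pinsker's inequality. ∎

**Lemma 2** (Devroye and Lugosi, 2001, Chapter 6). *Given densities $f_1,\dots,f_L$ and $O(\varepsilon^{-2}\log(2L))$ independent observations from $f$, the minimum distance estimate selects, with probability at least $0.99$, a candidate with $L^1$ error at most $3\min_a\|f_a-f\|_1+\varepsilon$.*

This estimate compares candidate and empirical probabilities on the sets $\{f_a>f_b\}$. If the candidates can be evaluated and sampled, their probabilities can be simulated to within a small multiple of $\varepsilon$, by Hoeffding's inequality. The same guarantee then holds with a number of evaluations and draws polynomial in $L$ and $1/\varepsilon$.

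### A.2 Proof of Theorem 1

Take $m_1=C_1d^2$ observations, where $C_1$ depends on $k$ and $\varepsilon$. Suppose first that their component labels and counts are known. Discard the components of weight below $\varepsilon/(100k)$. Estimate each remaining component by $\hat\mu$, the average of $R_iR_i^T/N_i$ and, if needed, $\hat p$. Use empirical proportions as weights.

Changing a count distribution changes the density by at most the $L^1$ distance between the count distributions. Thus Lemma 1 and Markov's inequality show that, for large $C_1$, the resulting mixture is within $\varepsilon/6$ of the truth with probability at least $0.95$.

With probability at least $0.99$, all counts are at most $100m_1\lambda$. Form a candidate for every assignment of labels, including a label "discard", and of counts in this range. The logarithm of the number of candidates is $O(d^2\log(2d\lambda))$. Apply Lemma 2 with accuracy $\varepsilon/2$. ∎

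### A.3 Proof of Theorem 2

Put $\eta=\varepsilon/100$ and $m=\lceil C_1\varepsilon^{-2}d^2K\log(4d\lambda K/\varepsilon)\rceil$, with $C_1$ a large absolute constant. Consider the iteration with the true $S$ and $S'$, and define
$$H=\sum_iR_iR_i^T,\qquad G=\sum_iN_iR_i=\sum_i\Big(N_i-\frac{S'}S\Big)\sqrt{N_i}\,Z_i,\qquad\rho=\frac{|G|}S .$$
The value $S'/S$ minimises $x\mapsto\sum_iN_i(N_i-x)^2$. Therefore
$$E|G|^2\le d\,E\sum_iN_i(N_i-\lambda)^2=dm\lambda^2\kappa .$$

Let $m'$ be the number of $i$ with $N_i\le n_*$. We have $Em'\ge m/(2K)$ by (3), and $ES'\le2m\lambda^2$. Apply Lemma 1(ii) with $c_i=N_i/S$, and with $c_i=\mathbf 1[N_i\le n_*]/m'$. The Markov, Chebyshev and Gaussian tail inequalities then give an absolute constant $C_0$ such that, for large $C_1$, the following hold together with probability at least $0.95$:
$$\frac{m\lambda}2\le S\le2m\lambda,\qquad\lambda|\hat\mu-\mu|^2\le\eta^2,$$
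$$\Big\|\frac HS-I\Big\|_F\le\eta,\qquad\Big\|\frac1{m'}\sum_{N_i\le n_*}\frac{R_iR_i^T}{N_i}-I\Big\|_F\le\eta, \tag{5}$$
$$\rho^2\le\frac{C_0d\kappa}m,\qquad\max_i\frac{|R_i|^2}{N_i}\le C_0(d+\log m). \tag{6}$$
Expanding $X_i=N_i\hat\mu+R_i$ gives
$$M=S'\hat\mu\hat\mu^T+\hat\mu G^T+G\hat\mu^T+H. \tag{7}$$

*Case 1: $|\hat\mu|\rho\le\eta$.* By (5) and (7), $\|\hat\Sigma_1-I\|_F\le3\eta$.

*Case 2: $|\hat\mu|\rho>\eta$.* By (7), $\hat w$ minimises $|H^{1/2}w+H^{-1/2}G|$ subject to $w^T\hat\mu=1$. Comparison with $w_0=\hat\mu/|\hat\mu|^2$ gives
$$|H^{1/2}\hat w|\le|H^{1/2}w_0|+2|H^{-1/2}G| .$$
The eigenvalues of $H$ lie in $[S/2,2S]$, so $|\hat w|\le2/|\hat\mu|+4\rho\le6\rho/\eta$. Also $\hat w^TX_i=N_i+\hat w^TR_i$. By (6) and the choice of $m$,
$$|\hat w^TX_i-N_i|^2\le\frac{36C_0^2\,d(d+\log m)K}{\eta^2m}\cdot\frac{N_i}{n_*}\le\frac{N_i}{16n_*} .$$
If $N_i\le n_*$, this gives $\hat N_i=N_i$. If $N_i\ge n_*+1$, it gives $\hat w^TX_i\ge n_*+1-\sqrt2/4$, so $\hat N_i>n_*$. Step 3 therefore uses exactly the observations with $N_i\le n_*$, with their correct counts. By (5), $\|\hat\Sigma_2-I\|_F\le\eta$.

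In either case, Lemma 1(i) provides a candidate within $4\eta$ of the truth. Cap the count of each candidate at $1/\eta$ times its mean, rounded up. This changes its density by at most $2\eta$, and permits evaluation and sampling in polynomial time. There are $O((m\lambda)^3)$ candidates, so Lemma 2 with accuracy $\varepsilon/2$ completes the proof for known $\pi$.

The argument used only $n_*\kappa\le K$, $P(N\le n_*)\ge1/(2K)$, and an upper bound on the mean count for the enumeration. For geometric counts with $p\ge p_0$, these hold with $n_*=1$ and $K=3/p_0$. By Lemma 1(iii), using $\hat p$ adds error at most $\eta$ with probability at least $0.99$. ∎

### A.4 From simulation to opacity

Call $s$ *typical* if $0<|s|^2\le2\ell^2$. A random secret is typical with probability $1-o(1)$. For atypical secrets, take $P_s$ to be any fixed member of the family. For large $\ell$, typical secrets satisfy $\|s\|_1\le\ell^2$, and are nonzero and distinct modulo $q$. Also $P(|e|>\ell)\le e^{-\ell/2}$. We represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$ and put
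$$\delta=2\ell^2/q .$$

**Lemma 3.** *Let $m\to\infty$ be polynomially bounded. Suppose that a polynomial-time randomised map $\mathcal S$, not depending on $s$, and real functions $\psi_s$ satisfy the following, uniformly over typical $s,s'$.*

*(S1) The images under $\mathcal S$ of $m+1$ independent draws from $\mathcal L_s$ are within TV distance $o(1)$ of $m+1$ independent draws from $P_s$.*

*(S2) If $(A,B)\sim\mathcal L_{s'}$, then $\psi_s(\mathcal S(A,B))-(B-\langle A,s\rangle)/q\to0$ modulo 1, in probability.*

*Then, under Assumption 1, $(P_s)$ is opaque at sample size $m$. Moreover, for typical $s,s'$, the unordered pair $\{s,s'\}$ can be recovered with probability at least $0.99$ from $O(\ell\log\ell)$ observations of $\frac12P_s+\frac12P_{s'}$.*

*Proof.* Under $\mathcal L_{s'}$, the residue $B-\langle A,s\rangle$ equals $e$ if $s=s'$, and is uniform on $\mathbb Z_q$ otherwise. By (S1) and (S2), $\psi_s$ modulo 1 therefore tends to zero under $P_s$, and to the uniform law under $P_{s'}$ for $s'\ne s$. Hence $\|P_s-P_{s'}\|_1\to2$ uniformly over distinct typical secrets. Two independent secrets coincide with probability $o(1)$.

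It follows that the mixtures belonging to different unordered pairs are at $L^1$ distance at least $1-o(1)$. There are at most $(3\ell)^{2\ell}$ pairs, so Lemma 2 gives the recovery claim.

Let $Q$ be the output law of $\mathcal S$ on a uniform input. Consider a polynomial-time test that receives $m+1$ draws from each of $P_s$ and $P_{s'}$. By (S1), we may replace these by images of LWE samples. By Assumption 1, we may then replace the two LWE samples by uniform samples, one at a time, since a distinguisher can generate the other sample itself. Thus replacing both $P_s$ and $P_{s'}$ by $Q$ changes the acceptance probability by $o(1)$.

Experiments (a)–(c) can each be run and scored by such a test. In (b), the test accepts with probability equal to the accuracy. When both laws are $Q$, the labels are independent of the data. The expected scores are then $\frac12$, $\frac12+O(m^{-1/2})$ and $\frac12$, which proves (a)–(c).

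Suppose that (d) fails for infinitely many $\ell$. Estimate both densities, and classify according to the larger estimate. The excess over the Bayes error is at most half the sum of the two $L^1$ errors. Both errors are at most $1/5$ except with probability at most $1/5$. The misclassification probability is then at most $2/5+o(1)$, contradicting (a). ∎

### A.5 Proof of Theorem 3

Since $K>2$, (3) and Markov's inequality give $n_*\le2\lambda$. Since $J\ge1/\lambda$, we have $\kappa=o(d\lambda)$. Hence $K$ and $m$ are polynomially bounded. Put
$$\tau^2=\ell/n_*,\qquad\beta^2=1/(\lambda d^3),$$
and choose the exponent $c$ in Assumption 1 so that $m\delta/\beta\to0$.

**The family.** Let $\phi_t$ be the $\mathrm{MVN}_d(0,tI)$ density. Define a density on $\mathbb Z\times\mathbb R^d$ by $g(n,w)=\pi_n\phi_n(w)$ for $n\ge1$, and $g(n,w)=0$ otherwise. For $w=(w_0,w')\in\mathbb R\times\mathbb R^\ell$, put
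$$\Psi_s(n,w)=\big(n+\beta w_0+\tau\langle s,w'\rangle,\ \tau w'\big).$$
Let $P_s$ be the image of $g$ under $\Psi_s$. This is $\mathrm{RS}_d(\pi,\mu,\Sigma_s)$, with
$$\mu=(1,0,\dots,0)^T,\qquad\Sigma_s=\Gamma_s\Gamma_s^T,\qquad\Gamma_s=\begin{pmatrix}\beta&\tau s^T\\0&\tau I\end{pmatrix}.$$
Both $\Gamma_s$ and $\Gamma_s^{-1}$ have polynomially bounded entries, which gives the eigenvalue bounds. Also $\mu^T\Sigma_s^{-1}\mu=\beta^{-2}$.

**The simulation.** Given $(A,B)$, draw independently $\xi$ uniform on $[0,1)^\ell$, $T\sim\pi$, and a standard normal variable $Z$. Put $a=(A+\xi)/q$, which is uniform on $[0,1)^\ell$. Draw $V\in a+\mathbb Z^\ell$ with probabilities proportional to $\exp(-|v|^2/(2T\tau^2))$. This can be done one coordinate at a time. Output
$$\mathcal S(A,B)=\big(T+B/q+\beta\sqrt T\,Z,\ V\big).$$
Condition (S2) holds with $\psi_s(x_0,x')=x_0-\langle s,x'\rangle$. Indeed, $\langle s,V\rangle\equiv\langle s,a\rangle$ modulo 1, $|\langle s,\xi\rangle|/q\le\delta$, and $E(\beta^2T)=d^{-3}$. We prove (S1) in three steps.

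**Step 1: removing the LWE error.** Under $\mathcal L_s$,
$$B/q\equiv\langle s,a\rangle+(e-\langle s,\xi\rangle)/q\pmod 1,$$
and $\{\langle s,a\rangle\}=\{\langle s,V\rangle\}$ is uniform. Hence $|B/q-\{\langle s,V\rangle\}|\le\delta$ except with probability $O(\delta)$. Given all variables other than $Z$, the first output coordinate is normal with standard deviation at least $\beta$. Replacing $B/q$ by $\{\langle s,V\rangle\}$ therefore costs $O(\delta/\beta)$ in TV. After this replacement, the output is exactly
$$\Psi_s\big(T-u(W),\,W\big),\qquad\text{where}\quad W=(\sqrt TZ,\ V/\tau),\quad u(w)=\lfloor\tau\langle s,w'\rangle\rfloor .$$

**Step 2: making $V$ Gaussian.** If $T\ge n_*$, then $T\tau^2\ge\ell$. By Poisson summation, a normal variable with this variance, reduced modulo 1, has density within $e^{-\ell}$ of 1. By construction, $V$ has the Gaussian conditional law given its residue. So, given $T\ge n_*$, it is within $\ell e^{-\ell}$ in TV of $\mathrm{MVN}_\ell(0,T\tau^2I)$. By (3), we may take $(T,W)$ to have density $g$, at a cost of $1/K+\ell e^{-\ell}$.

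Over $m+1$ observations, Steps 1 and 2 cost $o(1)$ in total.

**Step 3: removing the shift of the count.** The pair $(T-u(W),W)$ now has density $g(n+u(w),w)$. Put $\Delta_n(w)=\sqrt{g(n,w)}-\sqrt{g(n-1,w)}$. For each fixed $w$, write the shift as $|u(w)|$ unit shifts, and apply the triangle inequality for square-summable sequences. This bounds the squared Hellinger distance from $g$:
$$h^2:=\int\sum_{n\in\mathbb Z}\Big(\sqrt{g(n+u(w),w)}-\sqrt{g(n,w)}\Big)^2dw\le\int u(w)^2\sum_{n\ge1}\Delta_n(w)^2\,dw. \tag{8}$$

Let $v=(0,s)/|s|$ and $D_n=\int\Delta_n(w)^2(1+\langle v,w\rangle^2/n)\,dw$. We split
$$\Delta_n=(\sqrt{\pi_n}-\sqrt{\pi_{n-1}})\sqrt{\phi_n}+\sqrt{\pi_{n-1}}\,(\sqrt{\phi_n}-\sqrt{\phi_{n-1}}),$$
where the second term is absent for $n=1$. For $n\ge2$,
$$\sqrt{\phi_n(w)}-\sqrt{\phi_{n-1}(w)}=\int_{n-1}^n\sqrt{\phi_t(w)}\ \frac{|w|^2/t-d}{4t}\,dt .$$
A standard normal vector $\zeta\in\mathbb R^d$ satisfies $E[(|\zeta|^2-d)^2(1+\zeta_1^2)]=4d+8\le16d$. The Cauchy–Schwarz inequality therefore gives
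$$D_n\le4(\sqrt{\pi_n}-\sqrt{\pi_{n-1}})^2+\frac{2d\,\pi_{n-1}}{(n-1)^2},$$
again without the second term when $n=1$. Summing, we obtain $\sum_nnD_n\le4dJ$.

For $n<n_*$ use $\int\Delta_n^2\le\pi_n+\pi_{n-1}$, and for $n\ge n_*$ use $\int\Delta_n^2\le nD_n/n_*$. With (3), this yields
$$\sum_n\int\Delta_n^2\le\frac2K+\frac{4dJ}{n_*},\qquad\sum_n\int\Delta_n^2\,\langle v,w\rangle^2\le4dJ .$$
Finally, $u(w)^2\le2+2\tau^2|s|^2\langle v,w\rangle^2$, and $\tau^2|s|^2\le2d^3/n_*$. Substituting in (8),
$$h^2=O\Big(\frac1K+\frac{d^4J}{n_*}\Big)=O\Big(\frac{1+d^4\kappa J}K\Big).$$
Since $m\le K/d^5$ and $\kappa J=o(d)$, we have $(m+1)h^2\to0$. The TV distance between the $(m+1)$-fold products is at most $\sqrt{(m+1)h^2}$, and applying $\Psi_s$ cannot increase it. This proves (S1), and Lemma 3 applies. ∎

### A.6 Proof of Theorem 4

(i) Choose $c$ so that $m\sqrt{\delta\ell^3}\to0$. Define
$$p=(2q)^{-\ell},\qquad\sigma^2=\frac p{\ell^3},\qquad t=t_s=\sum_{i=1}^\ell s_iq^{-i},\qquad\mu_s=\frac1{1-t},$$
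and let $P_s=\mathrm{GSN}(\mu_s,\sigma^2,p)$. As $|t|\le\delta/2$, the parameters lie in the stated ranges for large $\ell$. Let $\pi$ be the geometric law with parameter $p$.

Given $(A,B)$, draw $T\sim\pi$ and a standard normal variable $Z$, and set
$$Y=q^\ell\lceil T/q^\ell\rceil+\sum_{i=1}^\ell A_iq^{i-1},\qquad\mathcal S(A,B)=Y+B/q+\sigma\sqrt Y\,Z .$$
Since $\pi$ is decreasing, $P(Y=y)\ge\pi_y$ for every $y\ge q^\ell$. Hence the law of $Y$ is within $pq^\ell=2^{-\ell}$ of $\pi$ in TV.

We have $tq^\ell\in\mathbb Z$, and the products $A_is_jq^{i-1-j}$ with $i>j$ are integers. Those with $i<j$ have total absolute value at most $\|s\|_1/q$. Therefore
$$tY\equiv\langle A,s\rangle/q+\theta\pmod1,\qquad|\theta|\le\delta/2. \tag{9}$$
As $\sigma\sqrt Y\to0$ in probability, (9) gives (S2) with $\psi_s(x)=(1-t_s)x$.

For (S1), let $\mathcal Y$ be the set of integers $y\ge\delta/p$ for which $ty$ is at distance more than $\delta$ from $\mathbb Z$. Since $\langle A,s\rangle$ is uniform modulo $q$, (9) gives $P(Y\notin\mathcal Y)=O(\delta)$. Define the positive integer
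$$F(y)=y-\lfloor ty\rfloor=(1-t)y+\{ty\}.$$
Suppose that $Y\in\mathcal Y$ and $|e|\le\ell$. By (9), $|B/q-\{tY\}|\le\delta$, and so
$$\mu_sF(Y)=Y+B/q+O(\delta),\qquad F(Y)/Y=1+O(\delta),\qquad\sigma^2Y\ge\delta/\ell^3 .$$
The conditional law of the output is thus within $O(\sqrt{\delta\ell^3})$ in TV of $\mathrm{Normal}(\mu_sF(Y),\sigma^2F(Y))$.

It remains to compare the law of $F(Y)$ with $\pi$. The map $F$ is nondecreasing, and $F(y+1)=F(y)+1$ for $y\in\mathcal Y$. Hence $F$ is injective on $\mathcal Y$. Also $\pi_{F(y)}\ge\pi_y(1-p(|t|y+1))$. It follows that
$$\sum_{y\in\mathcal Y}\min(\pi_y,\pi_{F(y)})\ge\pi(\mathcal Y)-|t|-p=1-O(\delta).$$
So the law of $F(Y)$ is within $O(\delta)$ of $\pi$, and the output is within $O(\sqrt{\delta\ell^3})$ of $P_s$. This proves (S1), and Lemma 3 gives (i).

(ii) Use the same construction with $c=8$ and $m+1=\lfloor\ell/20\rfloor$, for which $m\sqrt{\delta\ell^3}\to0$. For large $\ell$, no value of $s$ modulo $q$ has probability above $\ell^{-\ell/2}$. Random linear maps over $\mathbb Z_q$ form a universal hash family. By the leftover hash lemma (Håstad et al., 1999), $m+1$ LWE draws with a random secret are therefore within
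$$\tfrac12\big(q^{m+1}\ell^{-\ell/2}\big)^{1/2}=o(1)$$
of uniform in TV. This replaces Assumption 1 in Lemma 3, so (d) holds for all estimators. Take the largest $\ell$ with $(2q)^{-\ell}\ge p_0$, which is of order $\log(1/p_0)/\log\log(1/p_0)$. ∎

### A.7 Proof of Theorem 5

Take the family of Theorem 3 with geometric counts and $p=d^{-C}$. This is allowed because $K\ge1/p$. Multiply the observations by a fixed power of $d$, so that every $\Sigma_s$ is at least $I$. The family remains opaque, its parameters remain polynomially bounded, and $k_0\mu^T\Sigma_s^{-1}\mu=k_0\beta^{-2}=1$. Fix $s$, and let $f_0$ be the true density. We use the prior-mass and testing argument of Schwartz (1965). All bounds are uniform in $s$.

*Prior mass.* Let $\mathcal B$ be a box of side $d^{-C'}$ around the true parameters. For a large constant $C'$, the divergence bounds in the proof of Lemma 1 give $\mathrm{KL}(f_0\|f_\vartheta)\le1/m$ for $\vartheta\in\mathcal B$. On $\mathcal B$,
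$$\operatorname{tr}\Sigma^{-1}=O(d),\qquad|\log\det\Sigma|=O(d\log d),\qquad k_0\mu^T\Sigma^{-1}\mu=O(1).$$
The logarithms of the normalising constants in (4) are $O(d^2\log d)$. Hence $\mathcal B$ has prior mass at least $e^{-O(d^2\log d)}$.

For $\vartheta\in\mathcal B$, the positive part of $\sum_i\log(f_0/f_\vartheta)(X_i)$ has mean at most $m\,\mathrm{KL}(f_0\|f_\vartheta)+1\le2$. By the Jensen and Markov inequalities, the prior integral of $\prod_i(f_\vartheta/f_0)(X_i)$ is therefore at least $e^{-O(d^2\log d)}$, with probability at least $1-2/d$.

*Tests.* The set where the geometric parameter is below $\exp(-d^{7/3})$ has prior mass $\exp(-d^{7/3})$. Outside it, Theorem 1 estimates the density to within $1/25$ from $O(d^{13/3})$ observations. Reject $f_0$ when the estimate is more than $1/20$ from it. This test has both error probabilities at most $1/10$, against every remaining alternative with $\|f_\vartheta-f_0\|_1>1/10$. Since $m\ge d^7$, a majority vote over disjoint blocks reduces both errors to $\exp(-\Omega(d^{8/3}))$.

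By Fubini's theorem, the expected posterior mass of $\{\|f_\vartheta-f_0\|_1>1/10\}$ is at most
$$o(1)+e^{O(d^2\log d)}\Big(e^{-d^{7/3}}+e^{-\Omega(d^{8/3})}\Big)=o(1).$$
This proves (i).

If (ii) failed for infinitely many $d$, the sampler would return parameters with $L^1$ error at most $1/10$, with probability at least $0.95-o(1)$. By Section 4.1, these give a density estimate with error below $1/5$, contradicting Definition 1(d). ∎

## References

Applebaum, B., Cash, D., Peikert, C., and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *Proc. CRYPTO*.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 67(6).

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist.*, 15(3):1013–1022.

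Brakerski, Z., Langlois, A., Peikert, C., Regev, O., and Stehlé, D. (2013). Classical hardness of learning with errors. In *Proc. STOC*.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. In *Proc. STOC*.

Cheon, J. H. and Stehlé, D. (2015). Fully homomorphic encryption over the integers revisited. In *Proc. EUROCRYPT*.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. FOCS*.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *Proc. FOCS*.

Håstad, J., Impagliazzo, R., Levin, L. A., and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28(4):1364–1396.

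Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In *Proc. STOC*.

Kundu, D. (2014). Geometric skew normal distribution. *Sankhya B*, 76(2):167–189.

Kundu, D. (2017). Multivariate geometric skew-normal distribution. *Statistics*, 51(6):1377–1397.

Le, D., Bariletto, N., Rinaldo, A., and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Malsiner-Walli, G., Frühwirth-Schnatter, S., and Grün, B. (2017). Identifying mixtures of mixtures using Bayesian estimation. *J. Comput. Graph. Statist.*, 26(2):285–295.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. In *Proc. FOCS*.

Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Redivo, E., Nguyen, H., and Gupta, M. (2020). Bayesian clustering of skewed and multimodal data using geometric skewed normal distributions. *Comput. Stat. Data Anal.*, 152:107040.

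Regev, O. (2004). New lattice-based cryptographic constructions. *J. ACM*, 51(6):899–942.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6).

Roozegar, R. and Nadarajah, S. (2017). The power series skew normal class of distributions. *Commun. Stat. Theory Methods*, 46(22):11404–11423.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 4:10–26.
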